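# A Short Proof That Neural Active Learning Succeeds via Prioritizing Perplexing Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Bu et al. (2024) study one round of active learning with a two-layer ReLU convolutional network. Their main theorem says that uncertainty sampling and diversity sampling reach exponentially small test error on a label budget where random sampling fails. We give a short, self-contained proof that tracks one number per sample, its accumulated loss derivative. The proof needs no loss-ratio bound, two-stage convergence analysis, pairwise ordering of the pool, or total variation estimate. We also show that the theorem is false under its printed hypotheses. We therefore prove its three conclusions, at the stated rates, under five additional inequalities. Counterexamples show that three of these cannot be dropped. The other two concern logarithmic factors, and we do not prove them necessary.

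## 1 Introduction

A neural active learner trains on a small labeled set and uses the resulting network to choose what to label next. It may ask for the points on which the network is least confident, or for those whose representations lie farthest from the labeled data. Bu et al. (2024) explain both rules by one mechanism: each favors *perplexing samples*, which carry a feature that the network has not yet learned.

Their proof imports the long analysis of gradient descent by Kou et al. (2023a). That analysis was developed for independent samples with one feature, whereas a queried set has two features and is chosen by the network. This suggests two questions.

> **Guiding Questions**
> 1. How little of the training dynamics is enough to prove the theorem?
> 2. What must the queried set contain for retraining to succeed?

### 1.1 Our Contribution

- **One scalar per sample controls training.** A short induction shows that the accumulated loss derivative of each sample grows logarithmically. This gives the training loss, the filter norms and the feature responses, simultaneously for every set that could be queried.
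- **One threshold controls each query rule.** Markov's inequality puts most weak samples on the favored side of the threshold. A count then shows that both labels are queried.
- **The printed statement needs a correction.** Retraining can fail because the strong feature is drowned by the new samples, because the pool has too few weak samples, or because the whole batch has one label. We prove a counterexample of each kind.

### 1.2 Related Work

**Neural Active Learning.** The model, the form of the query rules and the statement we prove come from Bu et al. (2024, Theorem 3.4). So does the observation that memorized noise dominates the mean representation of the labeled set, which we use for diversity sampling.

**Feature Learning in Learning Theory.** The signal-noise decomposition is due to Cao et al. (2022). Kou et al. (2023a) treat ReLU and show that initially active neurons remain active, a property we reprove. Their argument compares loss derivatives across samples at every step, following Chatterji and Long (2021) and Frei et al. (2022). Logarithmic growth of the coefficients appears in Meng et al. (2023) and Kou et al. (2023b).

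Our accumulated derivatives are a logistic analogue of the update counts that George et al. (2023) use for the hinge loss. We also take from that paper the idea of bounding the error from below through the odd part of the network. Karhadkar et al. (2024) give a margin-based argument for leaky ReLU with the hinge loss. Xiang and Chakraborty (2026) analyze gradient flow on patch data but do not bound the test error. We invoke none of these results. Our external tools are standard Gaussian, Chernoff and Bernstein tail bounds and elementary inequalities.

## 2 Problem Settings

**Notations.** Fix any $K\ge1$, and let $C$ be sufficiently large in terms of $K$. The positive constants $c,c',B$, and those in $\lesssim$ and $O(\cdot)$, depend only on $K$ and may change between lines. We write $a\ll b$ or $a=o(b)$ if $|a|\le\omega b$, where $\omega$ depends only on $K,C$ and tends to $0$ as $C\to\infty$. Unmarked norms are Euclidean, and $G\sim N(0,1)$.

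### 2.1 Data Distribution

**Definition 2.1.** Fix orthogonal $\mu_1,\mu_2\in\mathbb R^d$ and $p<1/2$. A sample has a uniform label $y\in\{\pm1\}$ and an input $x$ with two patches, $y\mu_l$ and $\xi\sim N(0,\sigma_p^2I)$. It is *weak* ($l=2$) with probability $p$ and *strong* ($l=1$) otherwise. The variables $y,l,\xi$ are independent.

The initial set $\mathcal D_0$, of size $n_0$, and the pool $\mathcal P$ consist of independent samples. The learner queries $n^*$ pool points, obtaining $n_1=n_0+n^*\le\tilde n$ labels in total.

### 2.2 Querying Algorithms

**Neural Setting.** Let $\sigma(z)=\max\{z,0\}$, with $\sigma'(0)=1$. For filters $w_{j,r}$, where $j=\pm1$ and $r\in[m]$, put

$$\phi(u)=\frac1m\sum_{j,r}j\,\sigma(\langle w_{j,r},u\rangle),\qquad z_r(u)=\sum_j\sigma(\langle w_{j,r},u\rangle).$$

The output is $f(x)=\phi(y\mu_l)+\phi(\xi)$, and the representation is $Z(x)=z(y\mu_l)+z(\xi)\in\mathbb R^m$.

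**Training Setting.** On a labeled set $S$, we run gradient descent with step size $\eta$ on
$$L_S(W)=\frac1{|S|}\sum_{i\in S}\log\big(1+e^{-y_if(x_i)}\big).$$
The entries of $W^0$ are independent $N(0,\sigma_0^2)$. After querying, training restarts from $W^0$ or from an independent copy. The proof covers both choices.

**Querying Setting.** Queries use the network trained on $\mathcal D_0$ for $t_0$ steps, where $mn_0/(\eta\sigma_p^2d)\le t_0\le T^*$ and $T^*$ is the training horizon. The time $t_0$ may depend on $(\mathcal D_0,W^0)$. By (6) below, this range includes every time up to $T^*$ at which the loss is at most $0.1$.

- **Random Sampling** takes $n^*$ pool points uniformly.
- **Uncertainty Sampling** takes the $n^*$ points of least confidence, that is, of smallest $|f(x)|$.
- **Diversity Sampling** takes the $n^*$ points of largest $D(x)=\|\bar Z-Z(x)\|_q$. Here $\bar Z$ is the mean of $Z$ over $\mathcal D_0$, and $q\in[1,\infty)$.

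Ties are broken arbitrarily. No constant below depends on $q$.

**Testing Setting.** Let $\mathrm{err}_l=\mathbb P(yf(x)<0\mid l)$. The test distribution has an arbitrary weak-feature probability $p^*$, so the test error is $L^{0-1}=(1-p^*)\,\mathrm{err}_1+p^*\,\mathrm{err}_2$.

## 3 Theoretical Results

Let $\varepsilon\in(0,1]$ and $\delta,\delta'\in(0,1/2)$. For a large absolute constant $B_0$, set
$$T=2\Big\lceil\frac{B_0\,mn_1\log(2/\varepsilon)}{\eta\,\varepsilon\,\sigma_p^2d}\Big\rceil .$$
Bu et al. take $T^*=\eta^{-1}\mathrm{poly}(\varepsilon^{-1},d,n_0,m)$ with an unspecified polynomial. We allow any $T^*\ge\max\{T,d\}$. The first condition lists those of their hypotheses that we use.

**Condition 3.1 (Original hypotheses).**

1. $n_0\ge C\log(m/\delta)$, $\ pn_0\ge C\log(1/\delta)$, and $\tilde n\le\sigma_p^4d/(Cp\|\mu_2\|^4)$.
2. $d\ge C\tilde n\sigma_p^{-2}\|\mu_l\|^2\log T^*$ for $l=1,2$, and $d\ge C\tilde n^2\log(\tilde nm/\delta)\log^2T^*$.
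3. $\sigma_0\le\sqrt{\tilde n}/(C\sigma_pd)$ and $\eta\le\tilde n/(C\sigma_p^2d)$.
4. $\|\mu_2\|^4\le K\sigma_p^4d/n_0$ and $\|\mu_1\|^2-\|\mu_2\|^2\ge C\sigma_p^2\sqrt{d\log(m/\delta')/n_0}$.
5. $n^*>n_0$, $\ n^*\ge(\tilde n-n_0)/K$, and $n^*\ge C\sigma_p^4d/\|\mu_2\|^4-pn_0/2$.

**Condition 3.2 (Corrections).**

1. $\tilde n\|\mu_2\|^2\le Kn_0\|\mu_1\|^2$.
2. $n^*/K\le p|\mathcal P|\le\frac32n^*$.
3. $m\ge C\log(\tilde n/\delta)$ and $p\ge(\delta'/m)^C$.

Part 1 keeps the strong feature above the noise of the new samples. Part 2 gives the pool enough weak samples, but too few for one label to fill the batch. The main experiment of Bu et al. satisfies both parts with $K=1$.

In part 3, the width bound is the one Kou et al. (2023a) require for $\tilde n$ samples. It agrees with the printed $m=\Omega(\log(n_0/\delta))$ when $\tilde n$ is polynomial in $n_0$. The bound on $p$ is used only for Uncertainty Sampling. Without it, our failure probability becomes $O(\delta+\delta'/p)$. The original ordering argument incurs the larger factor $p(1-p)|\mathcal P|^2$ at this step and absorbs it into $\Theta(\delta')$.

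**Proposition 3.3 (Querying Stage).** Under Conditions 3.1 and 3.2, with probability $1-O(\delta+\delta')$, Uncertainty Sampling and Diversity Sampling each query at least $c\tilde n$ weak samples of each label.

**Theorem 3.4 (After Querying).** Under Conditions 3.1 and 3.2, with probability $1-O(\delta+\delta')$, there is a retraining time $t\le T=\widetilde O(\eta^{-1}\varepsilon^{-1}mn_1d^{-1}\sigma_p^{-2})$ at which the following hold.

- All three algorithms have $L_S(W^t)\le\varepsilon$.
- Uncertainty Sampling and Diversity Sampling have
$$L^{0-1}\le(1-p^*)\exp\Big(-\frac{c\,n_0^2\|\mu_1\|^4}{\tilde n\,\sigma_p^4d}\Big)+p^*\exp\Big(-\frac{c\,\tilde n\|\mu_2\|^4}{\sigma_p^4d}\Big)\le\exp\Big(-\frac{c'\tilde n\|\mu_2\|^4}{\sigma_p^4d}\Big).$$
- Random Sampling has $L^{0-1}\ge0.24\,p^*$.

The original lower bound is $0.12\,p^*$. The original upper bound is written with exponent $\tilde n\|\mu_l\|^4/(\sigma_p^4d)$, "$l\in\{1,2\}$". Lemma 4.4 shows that the $l=2$ exponent is optimal on weak samples, so it is the one that governs the total error. Our first term gives the $l=1$ exponent on strong samples when $\tilde n=O(n_0)$.

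**Proposition 3.5 (Failure without the Corrections).** There are parameter sequences satisfying all printed hypotheses of Bu et al., with $\tilde n\|\mu_2\|^4/(\sigma_p^4d)\to\infty$ and $\delta,\delta'\to0$, for which the following holds with probability tending to one. The retrained network has test error at least $0.12$ at every $t\le T^*$ with training loss at most $0.1$. This happens in each case below, with the rest of Condition 3.2 in force.

1. Part 1 is violated, and either active rule is used.
2. The lower bound in part 2 is violated, and any rule is used.
3. The upper bound in part 2 is violated, and Diversity Sampling is used. For an absolute constant $B$, one may take $p|\mathcal P|=m^Bn^*$ with any $q$, or $p|\mathcal P|=Bn^*$ with $q$ growing along the sequence.

Thus a theorem covering every $q$ cannot allow $p|\mathcal P|/n^*$ to exceed some absolute constant. We do not determine the largest admissible pool for a fixed $q$, or for Uncertainty Sampling alone. Proposition 3.5 is proved in Appendix A and is not used in the main proof.

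## 4 Proof of the Main Results

There are three difficulties.

- The queried set depends on the network. We use one concentration event for the whole pool, on which the analysis of training is deterministic.
- Both labels must be queried. We obtain this by counting the samples that pass a threshold.
- The error must be bounded from both sides. In each direction we compare the feature response with the filter norm.

Rescaling the inputs, weights and step size, we assume $\sigma_p=1$. Write $s_l=\|\mu_l\|^2$, $\iota=\log(\tilde nm/\delta)$ and $\tau=\log T^*$. Our conditions give $|\mathcal P|\le\tilde n^2$. Lemmas 4.1–4.4 use only this bound, the width bound and Condition 3.1.

### 4.1 Feature Learning and Noise Memorization Analysis

Call a pair $(r,i)$ *open* if $\langle w^0_{y_i,r},\xi_i\rangle>0$.

**Lemma 4.1.** With probability $1-O(\delta)$, the following hold for all $j,r,l$ and all distinct $i,i'\in\mathcal D_0\cup\mathcal P$.

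1. The quantities $|\|\xi_i\|^2-d|$, $|\langle\xi_i,\xi_{i'}\rangle|$ and $|\langle\xi_i,\mu_l\rangle|$ are $O(\sqrt{d\iota})$.
2. Both $\|w^0_{j,r}\|$ and $\frac1m\sum_r|\langle w^0_{j,r},\xi_i\rangle|$ are $O(\sigma_0\sqrt d)$. Also $|\langle w^0_{j,r},\xi_i\rangle|\lesssim\sigma_0\sqrt{d\iota}$ and $|\langle w^0_{j,r},\mu_l\rangle|\lesssim\sigma_0\sqrt{n_0s_l}$.
3. Each $i$ is in at least $m/3$ open pairs. For each label, $\mathcal D_0$ has at least $n_0/5$ strong samples and at least $n_0/5$ samples $i$ with $(r,i)$ open.
4. Every $S\subseteq\mathcal D_0\cup\mathcal P$ of size $n\in\{n_0,n_1\}$ satisfies $\sum_{i\in S}|\langle\xi_i,\mu_l\rangle|\le2n\sqrt{s_l\tau}$.

*Proof.* There are at most $2\tilde n^2$ samples. Parts 1 and 2 follow from Gaussian and Bernstein tails and a union bound, using $m\ge C\log(\tilde n/\delta)$ and $n_0\ge C\log(m/\delta)$. Part 3 follows from Chernoff bounds, since the success probabilities are $1/2$, $(1-p)/2$ and $1/4$.

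For part 4, there are at most $(4\tilde n^2)^n\le e^{n\tau}$ signed sums of $n$ distinct terms $\langle\xi_i,\mu_l\rangle$. Each has law $N(0,ns_l)$ and exceeds the bound with probability at most $e^{-2n\tau}$. Finally, $e^{-n\tau}\le\delta$. ∎

We work on this event, taken for both initializations if they differ. Fix any training set $S\subseteq\mathcal D_0\cup\mathcal P$ of size $n\in\{n_0,n_1\}$. Define

$$h=\frac{\eta d}{nm},\qquad g_i^t=\frac1{1+e^{y_if^t(x_i)}},\qquad\lambda_i^t=h\sum_{t'<t}g_i^{t'},\qquad\Lambda_t=h+\log(1+ht).$$

Summing the gradient steps gives

$$w^t_{j,r}=w^0_{j,r}+\frac jd\Big(\sum_la^t_{j,r,l}\,\mu_l+\sum_{i\in S}b^t_{j,r,i}\,y_i\xi_i\Big).\tag{1}$$

At step $t$, sample $i$ adds $hg_i^t$ to $a_{j,r,l_i}$ if its feature patch activates the filter. It adds $hg_i^t$ to $b_{j,r,i}$ if its noise patch does. Hence $0\le b_{j,r,i}\le\lambda_i$ and $0\le a_{j,r,l}\le\sum_{i:l_i=l}\lambda_i$. Put $b_{j,r,i}=0$ for $i\notin S$.

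Condition 3.1 and the inequality $\Lambda_t\le2h+\tau$ give

$$n^*\gtrsim\tilde n,\qquad\tilde ns_2^2\ge Cd,\qquad n\Lambda_t\le2\tilde n\tau\quad(t\le T^*).\tag{2}$$

Suppose that $\max_i\lambda_i^t\le6\Lambda_t$ at some time $t\le T^*$. Taking inner products in (1), for any $i\in\mathcal D_0\cup\mathcal P$, yields

$$\langle w^t_{j,r}-w^0_{j,r},\xi_i\rangle-jy_ib^t_{j,r,i}=O\big(n\Lambda_t\sqrt{\iota/d}\big)=o(\min\{1,\Lambda_t\}),\tag{3}$$

$$j\langle w^t_{j,r},\mu_l\rangle-\frac{s_l}d\,a^t_{j,r,l}=O\Big(\sigma_0\sqrt{n_0s_l}+\frac{n\Lambda_t\sqrt{s_l\tau}}d\Big)=o\big((1+\Lambda_t)\sqrt{n/d}\big).\tag{4}$$

The last step of (4) uses $\tilde ns_l\tau\ll d$. The quantities $\sigma_0\sqrt{d\iota}$, $n\Lambda_ts_l/d$ and $(1+\Lambda_t)\sqrt{n/d}$ are all $o(1)$, so

$$\langle w^t_{j,r},\xi_i\rangle=jy_ib^t_{j,r,i}+o(1),\qquad\langle w^t_{j,r},\mu_l\rangle=o(1).\tag{5}$$

**Lemma 4.2.** For $1\le t\le T^*$ and $i\in S$, we have $\Lambda_t/9\le\lambda_i^t\le6\Lambda_t$. Moreover, $b^t_{y_i,r,i}=\lambda_i^t$ whenever $(r,i)$ is open.

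*Proof.* Assume the claim at times $1,\dots,t-1$, so that (3)–(5) hold at every $t'<t$.

An open pair is active at time $0$. At a time $1\le t'<t$, its pre-activation has increased by at least $\Lambda_{t'}/9-o(\Lambda_{t'})>0$, by (3). It is therefore still active, which proves the second assertion at time $t$.

By (5), at each time before $t$ we have $y_if(x_i)=\frac1m\sum_rb_{y_i,r,i}+o(1)$. At least a third of these coefficients equal $\lambda_i$. Thus

$$\frac{\lambda_i}3-1\le y_if(x_i)\le\lambda_i+1,\qquad\text{and so}\qquad\frac14e^{-\lambda_i}\le g_i\le3e^{-\lambda_i/3}.\tag{6}$$

Write $\lambda=\lambda_i^t$. The first step gives $h\le4\lambda$. Since $\lambda_i$ increases with time, $\lambda\ge hte^{-\lambda}/4$, and therefore $1+ht\le1+4\lambda e^\lambda\le e^{5\lambda}$. Together these give $\Lambda_t\le9\lambda$.

For the upper bound, a step that starts at or below $3\log(1+ht)$ ends at most $h$ above that level. Every other step adds at most $3h/(1+ht)$. Hence
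$$\lambda\le h+3\log(1+ht)+\frac{3ht}{1+ht}\le6\Lambda_t.\qquad∎$$

Consequently (3)–(6) hold throughout training. Call $t$ *trained* if $1/h\le t\le T^*$. At such a time $\Lambda_t\ge\log2$. Put

$$\nu=\Lambda_t\sqrt{n/d},\qquad\bar w=\frac1m\sum_{j,r}j\,w^t_{j,r}.$$

Let $N_l$ be the number of samples in $S$ with feature $l$, and let $M_l$ be the smaller of the two label counts among them.

**Lemma 4.3.** At every trained time, for all $j,r,l$:

1. $\|w^t_{j,r}-w^0_{j,r}\|\lesssim\nu\lesssim\|\bar w\|$.
2. $|\langle w^t_{j,r},\mu_l\rangle|\le6\Lambda_tN_ls_l/d+o(\nu)$.
3. If $M_ls_l\ge\sqrt{nd}$, then $j\langle w^t_{j,r},\mu_l\rangle\ge\Lambda_tM_ls_l/(100d)$.

*Proof.* The Gram matrix of $(\xi_i)_{i\in S}$ has absolute row sums at most $2d$, so $\|\sum_iv_i\xi_i\|\le\sqrt{2d}\,\|v\|$. The noise term in (1) thus has norm $O(\nu)$. The feature term has norm at most $6\Lambda_tn\sqrt{s_1}/d=o(\nu)$. By (5),
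$$\langle\bar w,y_i\xi_i\rangle=\frac1m\sum_{j,r}b_{j,r,i}+o(1)\gtrsim\Lambda_t\qquad(i\in S).$$
Summing over $i$ and applying Cauchy–Schwarz gives $\|\bar w\|\gtrsim\nu$. Part 2 follows from (4).

For part 3, choose a set $I$ of $M_l$ samples with feature $l$ and label $j$. We claim that every step adds at least $\frac h{11}\sum_{i\in I}g_i$ to $a_{j,r,l}$.

Before time $1/h$, all $\lambda_i\le1$, so all $g_i\ge1/11$. At least one of $\pm\mu_l$ activates the filter, so the increment is at least $hM_l/11$, which suffices.

Now suppose that the claim holds before a trained time $t$. Lemma 4.2 gives $a^t_{j,r,l}\ge M_l\Lambda_t/99$, and (4) gives part 3 at time $t$. In particular, $j\mu_l$ activates the filter, so the claim holds at step $t$ too. ∎

We record two elementary facts for the remaining steps. If $j\langle w_{j,r},\mu_l\rangle\ge\Gamma>0$ for all $j,r$, then every sample with feature $l$ satisfies

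$$yf(x)\ge\Gamma-\frac1m\sum_r|\langle w_{-y,r},\xi\rangle|.\tag{7}$$

For fixed vectors with $\|u_r\|\le\rho$, Jensen's inequality and $\mathbb Ee^{G^2/4}=\sqrt2$ give

$$\mathbb P\Big(\frac1m\sum_r|\langle u_r,\xi\rangle|\ge\theta\Big)\le\sqrt2\,e^{-\theta^2/(4\rho^2)}\qquad(\theta\ge0).\tag{8}$$

### 4.2 Threshold-based Sampling (Querying) Analysis

*Proof of Proposition 3.3.* Take $S=\mathcal D_0$ and $t=t_0$. The bounds on the filters use only the part of Lemma 4.1 concerning $(\mathcal D_0,W^0)$. We condition on this pair alone, so the pool samples remain independent. We intersect with the full event of Lemma 4.1 at the end.

Let $\Gamma=\Lambda_tn_0s_1/(500d)$. Condition 3.1(4) gives
$$\Gamma/\nu\gtrsim s_1\sqrt{n_0/d}\ge C\sqrt{\log(m/\delta')},\qquad\Lambda_tn_0s_2/d\lesssim\nu.$$
By (2) and Condition 3.2(1), we also have $\sigma_0\sqrt d\le\tilde ns_2/(Cd)\ll\Gamma$. Since $M_1\ge n_0/5$, Lemma 4.3 yields

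$$j\langle w_{j,r},\mu_1\rangle\ge\Gamma,\qquad|\langle w_{j,r},\mu_2\rangle|+\|w_{j,r}\|\ll\Gamma.\tag{9}$$

The open pairs and (5) give $\bar Z_r\gtrsim1$. They also give $\Gamma=o(1)$ and $Z_r(x)=o(1)$ for $x\in\mathcal P$. In particular, $A=\bar Z-\Gamma\mathbf 1$ has positive entries.

Call $x$ *flagged* if $|f(x)|<\Gamma/2$ in the case of Uncertainty Sampling, or if $D(x)>\|A\|_q$ in the case of Diversity Sampling. Flagged points outrank all others.

*Most weak points are flagged.* For a weak point of either label, (9) gives $\mathbb EZ_r(x)\ll\Gamma$. By Markov's inequality, any fixed probability vector $v$ satisfies
$$\langle v,Z(x)\rangle<\Gamma/2\quad\text{with probability at least }0.9.$$
For Uncertainty Sampling, take $v$ uniform, so that $|f(x)|\le\langle v,Z(x)\rangle$. For Diversity Sampling, take $v_r\propto A_r^{q-1}$. With $q'$ the conjugate exponent, Hölder's inequality gives
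$$\|v\|_{q'}D(x)\ge\langle v,\bar Z-Z(x)\rangle>\langle v,A\rangle=\|v\|_{q'}\|A\|_q.$$
In both cases $x$ is flagged.

*Few strong points are flagged.* A strong pool point has $\Gamma\le Z_r(x)\le\bar Z_r$ for every $r$. Hence $D(x)\le\|A\|_q$, and Diversity Sampling never flags it.

By (7) and Lemma 4.1(2), Uncertainty Sampling flags it only if $\frac1m\sum_r|\langle w_{-y,r}-w^0_{-y,r},\xi\rangle|\ge\Gamma/4$. By (8), this event has probability at most

$$\sqrt2\,e^{-cn_0s_1^2/d}\le(\delta'/m)^{C+1}\le p\delta'.\tag{10}$$

By Markov's inequality, at most $0.1n^*$ strong points are flagged, except with probability $15\delta'$.

*Both labels are queried.* By Chernoff bounds, with probability $1-O(\delta)$ each label has at least $0.4p|\mathcal P|$ flagged weak points and at most $0.8n^*$ weak points in total.

If all flagged points are queried, each label receives at least $0.4n^*/K$ weak samples. Otherwise every queried point is flagged, and each label receives at least $n^*-0.1n^*-0.8n^*=0.1n^*$. Since $n^*\gtrsim\tilde n$, the proposition follows. ∎

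### 4.3 Label Complexity-based Test Error Analysis

**Lemma 4.4.** Let $n=n_1$. At every trained time,

$$\frac14\,\mathbb P\Big(|G|>\frac{BN_ls_l}{\sqrt{n_1d}}+0.01\Big)\le\mathrm{err}_l\le\sqrt2\exp\Big(-\frac{cM_l^2s_l^2}{n_1d}\Big),$$

where the upper bound assumes $M_ls_l\ge\sqrt{n_1d}$. In particular, $\mathrm{err}_l\ge0.24$ if $N_ls_l\ll\sqrt{n_1d}$.

*Proof.* Since $n_1\gtrsim\tilde n$, we have $\|w^0_{j,r}\|\lesssim\nu$, and hence $\|w_{j,r}\|\lesssim\nu$. The upper bound follows from (7), (8) and Lemma 4.3(3).

For the lower bound, let $\beta=\max_{j,r}|\langle w_{j,r},\mu_l\rangle|$, so that $|\phi(\pm\mu_l)|\le\beta$. When $|\phi(\xi)|>\beta$, the prediction does not depend on $y$, so it is wrong with probability $1/2$.

Now $\phi(\xi)-\phi(-\xi)=\langle\bar w,\xi\rangle$. If this exceeds $2\beta$ in absolute value, then one of $|\phi(\pm\xi)|$ exceeds $\beta$. By the symmetry of $\xi$,
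$$\mathrm{err}_l\ge\tfrac12\,\mathbb P(|\phi(\xi)|>\beta)\ge\tfrac14\,\mathbb P\big(|G|>2\beta/\|\bar w\|\big).$$
Parts 1 and 2 of Lemma 4.3 finish the proof. ∎

*Proof of Theorem 3.4.* By (6), all training margins are at least $-1$. For $z\ge-1$ we have $\log(1+e^{-z})\le4/(1+e^z)$. Each algorithm therefore satisfies
$$\sum_{t<T}L_S(W^t)\le\frac4{hn_1}\sum_{i\in S}\lambda_i^T\le\frac{24\Lambda_T}h.$$
Here $h\le K/C\le1$. The sum of the three losses, averaged over $T/2\le t<T$, is at most
$$\frac{144\,(1+\log(1+hT))}{hT}\le\varepsilon.$$
Some $t$ in this range thus works for all three algorithms, and it is a trained time.

For the active rules, $M_1\ge n_0/5$, and Proposition 3.3 gives $M_2\gtrsim\tilde n$. Condition 3.2(1) and (2) give $M_ls_l\gtrsim\tilde ns_2\gg\sqrt{n_1d}$ for both $l$. Lemma 4.4 yields the stated bound, with the factor $\sqrt2$ absorbed into the exponent.

For Random Sampling, the $n_1$ labeled samples are independent draws. With probability at least $1-\delta$ we have $N_2\le2pn_1$, and then
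$$\frac{N_2^2s_2^2}{n_1d}\le\frac{4p^2\tilde ns_2^2}d\le\frac{4p}C.$$
Lemma 4.4 gives $\mathrm{err}_2\ge0.24$. ∎

## 5 Conclusion

Constant-factor bounds on the accumulated loss derivatives are enough to separate active from passive learning in this model. They also give a simple sufficient condition for retraining to succeed: each feature $\mu_l$ should appear with each label many more than $\sigma_p^2\sqrt{n_1d}/\|\mu_l\|^2$ times. Prioritizing perplexing samples achieves this under Condition 3.2, and can fail to do so without it.

## Appendix A. Discussions on the Parameter Settings

We prove Proposition 3.5. In the normalization $\sigma_p=1$, let $k\to\infty$ and take

$$d=k^{20},\quad n_0=k^5,\quad\tilde n=n_1=k^7,\quad p=k^{-2},\quad s_2=k^7,\quad m=\lceil\log^2k\rceil,$$
$$\sigma_0=\eta=d^{-2},\quad T^*=d^3,\quad\delta=\delta'=1/k,\quad\varepsilon=0.1,\quad p^*=1/2.$$

The baseline $s_1=k^9$, $p|\mathcal P|=n^*$ satisfies Conditions 3.1 and 3.2 with $K=1$ and $C=\sqrt{\log k}$. In particular, Theorem 3.4 is not vacuous. Each example below modifies this baseline while keeping Condition 3.1, the width bound and $|\mathcal P|\le\tilde n^2$. Lemmas 4.1–4.4 therefore apply.

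The remaining printed hypotheses also hold with arbitrarily large constants. They are
$$m,\ s_l\gg\log(n_0/\delta),\qquad s_1^2\gg d/n_0,\qquad p|\mathcal P|\gg d/s_2^2+\log(1/\delta),$$
together with further upper bounds on $\sigma_0$ and $\eta$, which $d^{-2}$ satisfies. One last hypothesis, $\|\mu_l\|^2=\Omega(\sigma_p^4d/\tilde n)$, is not scale invariant. It holds after rescaling to $\sigma_p=k^{-4}$, and its version with $\|\mu_l\|^4$ holds at every scale.

Before time $1/h$, (6) gives $L_S\ge\log(1+e^{-2})>0.1$. So it suffices to show that $\mathrm{err}_1\ge0.24$ or $\mathrm{err}_2\ge0.24$ at all trained times. The events used below have probability tending to one.

### A.1 The Strong Feature Is Drowned

Take $s_1=k^8$ and $p|\mathcal P|=\frac32n^*$. Section 4.2 used Condition 3.2(1) only to show $\sigma_0\sqrt d\ll\Gamma$, which now holds directly.

By the first bound in (10), the probability that any strong point is flagged is $O(|\mathcal P|e^{-ck})$. At least $0.8p|\mathcal P|>n^*$ weak points are flagged, so every query is weak. Hence
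$$N_1s_1\le k^{13}\ll k^{13.5}=\sqrt{n_1d},$$
and Lemma 4.4 gives $\mathrm{err}_1\ge0.24$. The original proof misses this case because it absorbs the proportion $N_l/n_1$ into a constant.

### A.2 The Pool Has Too Few Weak Samples

Take $|\mathcal P|=\lceil k^{8.25}\rceil$. Then $\mathcal D_0\cup\mathcal P$ contains at most $2k^{6.25}$ weak samples. Every query rule has $N_2s_2\le2k^{13.25}\ll\sqrt{n_1d}$, so $\mathrm{err}_2\ge0.24$.

### A.3 The Batch Has Only One Label

Take either pool size from Proposition 3.5(3). By (5), a coefficient $b_{-y_i,r,i}$ can increase only while it is $o(1)$. Each increment is at most $h\le1/d$. Thus, in both training runs,

$$b_{-y_i,r,i}=o(1).\tag{11}$$

**Noise can leave the filters silent.** At query time, let $u$ be the unit vector along $\sum_{i\in\mathcal D_0}\xi_i$. By (5), (11) and Lemma 4.1(3),
$$\langle w_{j,r},u\rangle\gtrsim\nu\gtrsim\|w_{j,r}\|\qquad\text{for all }j,r.$$
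Fix a nonempty $R\subseteq[m]$ and write $\xi=Gu+\xi^\perp$. With probability at least $1/2$, all $\langle w_{j,r},\xi^\perp\rangle$ with $r\in R$ are $O(\nu\sqrt{\log(2|R|)})$. Independently, $G$ lies below any fixed negative multiple of $\sqrt{\log(2|R|)}$ with probability at least $(2|R|)^{-O(1)}$. Therefore

$$\mathbb P\big(z_r(\xi)=0\text{ for all }r\in R\big)\ge(2|R|)^{-O(1)}.\tag{12}$$

**The two labels do not tie.** Allow $q=\infty$ for now. Let $\alpha^\pm=\bar Z-z(\pm\mu_2)$, whose entries are positive. We claim that $\|\alpha^+\|_q\ne\|\alpha^-\|_q$ almost surely.

Fix $\mathcal D_0$. On each of the finitely many activation regions, a gradient step is the identity plus an $O(\eta d)$-Lipschitz map. It is bi-Lipschitz there, so preimages of null sets are null, as in Lee et al. (2016). Every $W^t$ therefore has a density.

The entry $\alpha_r^\pm$ is a positively homogeneous function of the block $(w_{+1,r},w_{-1,r})$. Moreover,
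$$\alpha_r^--\alpha_r^+=\langle w_{+1,r}+w_{-1,r},\mu_2\rangle\ne0$$
almost everywhere. Fix the directions of the blocks. For finite $q$, a tie is then a nontrivial linear equation in the $q$-th powers of their lengths. For $q=\infty$, it implies one of finitely many nontrivial linear equations in the lengths. This proves the claim. By symmetry, suppose $\|\alpha^+\|_q>\|\alpha^-\|_q$.

**Only positive weak points are queried.** A weak pool point with label $y$ has $0\le\bar Z-Z(x)\le\alpha^y$, so $D(x)\le\|\alpha^y\|_q$. Equality holds on the event in (12) with $R=[m]$. For $q=\infty$, it is enough that $R$ consist of one maximizing coordinate. Strong pool points have $D(x)\le\|A\|_q<\|\alpha^+\|_q$, by (9).

By (12) and a Chernoff bound, at least $n^*$ positive weak points attain $\|\alpha^+\|_q$. This holds for any $q$ when $p|\mathcal P|=m^Bn^*$, and for $q=\infty$ when $p|\mathcal P|=Bn^*$. These points strictly outrank every strong point and every negative point. In the second case, the finitely many strict inequalities persist with high probability for a sufficiently large finite $q=q(k)$. So every query is weak and positive.

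**Negative weak points are misclassified.** The new training set has at most $n_0$ negative samples. Fix a trained time of the second run. By (1), (11) and the norm estimates in the proof of Lemma 4.3, we have $\|w_{-1,r}\|=o(\nu)$.

Positive samples increase $a_{-1,r,2}$ only while $\langle w_{-1,r},\mu_2\rangle\ge0$. By (4), this forces $s_2a_{-1,r,2}/d=o(\nu)$. Allowing for the last such step and for all contributions of the negative samples,
$$|\langle w_{-1,r},\mu_2\rangle|\le o(\nu)+(hn_1+6\Lambda_tn_0)\,s_2/d=o(\nu).$$
A weak test point with label $-1$ therefore satisfies
$$f(x)\ge\langle\bar w,\xi\rangle-\frac2m\sum_r|\langle w_{-1,r},\xi\rangle|-o(\nu).$$
The first term is a centered Gaussian with standard deviation $\|\bar w\|\gtrsim\nu$, and the second has expectation $o(\nu)$. Thus $f(x)>0$ with probability at least $1/2-o(1)$. It follows that $\mathrm{err}_2\ge1/4-o(1)\ge0.24$. ∎
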